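\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\darwin}{\textsc{Darwin}}
\newcommand{\finch}{\textsc{Finch}}
\newcommand{\probe}{\texttt{Probe}}
\newcommand{\localize}{\texttt{Localize}}
\newcommand{\refine}{\texttt{Refine}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cHc}{\overline{\mathcal{H}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Qx}{Q_{\mathrm{ex}}}
\newcommand{\Gx}{\Gamma_{\mathrm{ex}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\mpara}[1]{\medskip\noindent{\bf #1}}

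\title{Seeds versus Questions:\\ The Optimal Cost of Rule Discovery in Imbalanced Corpora}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive rule discovery labels a rare class in a large corpus using two kinds of supervision: a few positive examples, called seeds, and yes/no answers on whether a proposed rule is precise. The \darwin\ system of Galhotra, Golshan and Tan showed experimentally that such questions can replace most of the seeds. We determine how far this replacement can go.

For every rule language of finite VC dimension, every prevalence $p$ and every number of seeds, we give a combinatorial formula for the worst-case supervision needed to reach precision and recall $1-\eps$. It is tight up to a constant factor in the number of seeds and a polylogarithmic factor in the total number of seeds and questions. There is one formula for annotators who judge precision approximately and another for annotators who judge it exactly. Both have the same threshold. The number of questions can be made independent of the imbalance with $O(\sigma/\eps)$ seeds and with no smaller order, where $\sigma$ is a parameter that we call the seed dimension. For unions of $b$ phrases in sentences of length $w$, the number of questions to an approximate annotator drops at $\Theta(b/\eps)$ seeds from $\widetilde\Theta(b/(\eps p))$ to $\tO(bw+b/\eps)$.
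\end{abstract}

\section{Introduction}

Weak supervision produces training labels from heuristic rules, and the rules have to come from somewhere. Snorkel~\cite{snorkel} asks experts to write them. Snuba~\cite{snuba} mines them from a labeled sample, which is expensive when positives are rare. Galhotra, Golshan and Tan~\cite{darwin} proposed a third approach. Their system, \darwin, starts from a seed rule or a few positive sentences, proposes new rules, and asks an annotator whether each one is precise. On corpora with between one and about twelve percent positives, it finds most of them with about a hundred questions.

Their analysis gives a constant-factor approximation for one search strategy under a stochastic model of classifier scores. It does not say how many seeds or questions a given recall requires. The following example shows how the two resources interact.

\begin{example}
A retailer wants to find the customer messages that report an injury, about one in ten thousand. Suppose that a few unknown phrases describe them. A phrase that occurs in a seed is easy to find, since a seed contains few phrases. A phrase that occurs in no seed may have to be sought in the whole corpus. In a richer rule language, a seed may give only partial information about several rules at once.
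\end{example}

Three questions arise.
\begin{itemize}
\item What is the \textbf{exchange rate} between seeds and questions?
\item How many seeds make the cost \textbf{independent of the imbalance}?
\item Is \textbf{verifying a rule} worth more than labeling a sentence?
\end{itemize}
Earlier theory covers the two ends of the trade-off. For a class of VC dimension $d$, $\tO(d/\eps)$ seeds suffice with no questions~\cite{liu,mansouri}. With no seeds and only label queries, the problem is ordinary active learning~\cite{dasgupta,hy}. We determine the trade-off between these ends, in the worst case over corpora. Our contributions are as follows.

\begin{itemize}
\item We identify the obstruction to rule discovery. An \emph{array} consists of $r$ blocks of sentences with one exceptional sentence in each, which has at least $\kappa$ possible positions even when all other blocks are known. With $s$ seeds, arrays with $r\lesssim\eps s$ stop mattering. For an annotator who judges precision approximately, the cost is the largest value of $r\kappa$ among the remaining arrays that fit in the corpus (Theorem~\ref{thm:main}).

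\item We give an algorithm, \finch, that attains this cost and asks only about single sentences. So approximate rule verification saves at most logarithmic factors over labeling. The algorithm also handles imprecise rules: its error is within $(1+\alpha)$ times that of the best rule set, plus $\eps p$.

\item We solve the problem for an annotator who compares precision with a threshold exactly (Theorem~\ref{thm:exact}). Such an annotator can save a polynomial factor in questions.

\item We show that under either annotator, $\Theta(\sigma/\eps)$ seeds are necessary and sufficient to make the number of questions independent of the imbalance (Theorem~\ref{thm:seed}). We evaluate the bounds for phrase rules in Corollary~\ref{cor:phrases}.
\end{itemize}

The results count human effort, and \finch\ is not computationally efficient in general. Section~\ref{sec:problem} defines the problem and proves the lower bounds. Section~\ref{sec:finch} gives the algorithm and the main theorems, and Section~\ref{sec:grammars} applies them to rule grammars.

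\section{Preliminaries \& Problem Definition}\label{sec:problem}

\noindent{\bf Rule language.}
Let $\cX$ be the set of all possible sentences. We identify a rule with the set of sentences it matches. Let $\cH\subseteq 2^{\cX}$ be the family of labelings that the language can express, for example the unions of at most $b$ rules of a grammar. We assume that its VC dimension $d$ is finite, and write $\cHc$ for the family of complements. We also assume that some sentence $x^+$ lies in every member of $\cH$ (a sentence matched by the seed rule, say), and that some sentence $x^-$ lies in none. Only the lower bounds use $x^+$ and $x^-$.

\mpara{Corpus.}
A corpus $S$ is a finite multiset of sentences, whose elements we call items. Let $D(A)$ be the fraction of items in $A$, and let $D|A$ be the conditional distribution. The positives form an unknown set $P\subseteq\cX$ with $p\le D(P)\le 2p$. The learner knows $\cH$, $S$ and $p$. A \emph{seed} is an independent sample from $D|P$. We put
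\[
\err(G)=D(G\triangle P),\qquad \opt=\min_{h\in\cH}\err(h).
\]
If $\err(G)\le\eps p$, then $G$ has precision and recall at least $1-\eps$. Throughout, $0<p\le1/4$ and $0<\eps\le1/100$.

\mpara{Oracles.}
The experiments of~\cite{darwin} use a simulated oracle that accepts a rule exactly when its precision is at least $0.8$, and also human annotators who see a few matching sentences. We consider an exact and an approximate oracle accordingly.

\begin{definition}[Oracle]
Fix constants $\theta,\tau$ with $0<\theta-\tau<\theta+\tau<1$. A \emph{question} is a nonempty collection of items, and its precision is the fraction of them that are positive. The \emph{exact oracle} answers YES if and only if the precision is at least $\theta$. A \emph{tolerant oracle} answers YES if the precision exceeds $\theta+\tau$ and NO if it is below $\theta-\tau$. Its other answers are chosen by an adversary who sees the interaction.
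\end{definition}

Since any collection may be asked, our lower bounds apply to questions from any grammar. A question about a single item reveals its label under both oracles. Implied constants may depend on $\theta$ and $\tau$, but never on $\cH$.

\mpara{Problem statement.}

\begin{problem}[Seeded Rule Discovery]
Given $s$ seeds, ask at most $q$ adaptive questions and output a set $G$. For every corpus and every $P\in\cH$ with $p\le D(P)\le 2p$, the output must satisfy $\err(G)\le\eps p$ with probability at least $2/3$. Let $Q(p,\eps,s)$ be the least $q$ that suffices against every tolerant oracle, and $\Qx(p,\eps,s)$ the least $q$ that suffices with the exact oracle.
\end{problem}

Clearly $\Qx\le Q$. To output a rule set, replace $G$ by a nearest member of $\cH$. This needs no questions and at most doubles the error.

\mpara{Arrays.}
Our bounds are stated in terms of the following object. Condition (ii) says that $F$ is a pseudo-cube, a notion from multiclass and list learning~\cite{ds,brukhim,cp}.

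\begin{definition}[Array]
Let $r\ge1$ and $\kappa\ge2$ be integers. An \emph{$(r,\kappa,K)$-array} of $\cH$ consists of disjoint blocks $B_1,\dots,B_r\subseteq\cX$, each of size at most $K$, and a nonempty set $F\subseteq B_1\times\dots\times B_r$, such that for every $f\in F$:
\begin{enumerate}
\item[(i)] some $h_f\in\cH$ satisfies $h_f\cap B_i=\{f_i\}$ for all $i$;
\item[(ii)] for each $i$, at least $\kappa$ members of $F$, including $f$, agree with $f$ outside coordinate $i$.
\end{enumerate}
We call $r$ the \emph{dimension}, $\kappa$ the \emph{ambiguity} and $K$ the \emph{width}. The members of $F$ that agree with $f$ outside coordinate $i$ form the \emph{line} through $f$ in direction $i$.
\end{definition}

We always discard block elements that occur in no $f\in F$, so no block contains $x^+$ or $x^-$. Among arrays of $\cH$ with width $K$ and dimension $r>t$, let
\[
N_{\cH}(K,t)=\max r\kappa,\qquad \kappa_{\cH}(K,t)=\max\kappa .
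\]
If there is no such array, these values are $0$ and $1$ respectively. The two formulas of this paper are
\begin{align*}
\Gamma(p,\eps,s)&=1+s+N_{\cH}\Big(\frac1{\eps p},\,\eps s\Big)+N_{\cHc}\Big(\frac1\eps,\,\eps s\Big),\\
\Gx(p,\eps,s)&=1+d+\sup_{\eps\le\eta\le1}\ \eta\,\kappa_{\cH}\Big(\frac1{\eta p},\,\eta s\Big).
\end{align*}

\begin{example}\label{ex:phrases}
Let $\cH$ consist of the unions of a seed phrase with at most $b-1$ further phrases, over an infinite vocabulary. Any $b-1$ disjoint blocks of $K$ one-word sentences that avoid the seed phrase form a $(b-1,K,K)$-array, with $F$ the full product.
\end{example}

\begin{lemma}\label{lem:basic}
Consider an $(r,\kappa,K)$-array of $\cH$.
\begin{enumerate}
\item[(a)] Let $f$ be uniform on $F$. Conditionally on any of its coordinates, any $m$ other coordinates take prescribed values with probability at most $\kappa^{-m}$.
\item[(b)] For every $f\in F$, the set $\{f_1,\dots,f_r\}$ is shattered. In particular $r\le d$.
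\end{enumerate}
Conversely, a shattered set of size $2r$ gives an $(r,2,2)$-array in which $F$ is the full product.
\end{lemma}

\begin{proof}
Given all other coordinates, $f_i$ is uniform on at least $\kappa$ values. Averaging and the chain rule give (a). For (b), change the coordinates in any chosen subset one at a time, using (ii). For the converse, split the shattered set into pairs.
\end{proof}

\mpara{Hardness.}
An array is hard as long as the seeds miss most of its blocks.

\begin{lemma}\label{lem:lower}
Let $r>10^4\eps s$.
\begin{enumerate}
\item[(a)] If $\cH$ shatters $r$ sentences, then $\Qx(p,\eps,s)+1\ge r/6$.
\item[(b)] If $\cH$ has an $(r,\kappa,1/(\eps p))$-array, or $\cHc$ has an $(r,\kappa,1/\eps)$-array, then
\[
Q(p,\eps,s)+1=\Omega(r\kappa),\qquad \Qx(p,\eps,s)+1=\Omega(\eps\kappa).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The corpora.} Take an array as in (b), of width $K$, assuming for now only that $r\ge3200\eps s$. Draw $f$ uniformly from $F$. Let $P$ be $h_f$ for an array of $\cH$, and its complement for an array of $\cHc$. All block sentences have the same \emph{background} label, except for the \emph{exceptional} sentences $f_1,\dots,f_r$.

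Let $k=\lfloor r/(16\eps)\rfloor$, so that $k\ge r/(20\eps)\ge5r$. We will choose sets $B_i'\subseteq B_i$ that contain $f_i$ and have size at most $K/64+2$. The corpus has $n=\lfloor k/p\rfloor$ items: one copy of each sentence of each $B_i'$, then $k$ copies of $x^+$, and copies of $x^-$ for the rest. The sets $B_i'$ have total size at most $0.32k/p+0.4k$ for an array of $\cH$, and at most $0.72k$ for an array of $\cHc$. Since $n\ge0.95k/p$, the items fit and $p\le D(P)\le2p$. There are fewer than $r/\eps$ positive items.

A successful output mislabels at most $\eps pn\le r/16$ items. It therefore defines a guess for $f$ that is correct in at least $15r/16$ coordinates.

\emph{The seeds.} For an array of $\cH$, each seed is either $x^+$ or $f_i$, and both this choice and the index $i$ are independent of $f$. Let $I_0$ be the set of indices that occur. Then $\mathbb{E}|I_0|\le sr/k\le20\eps s\le r/160$, so $|I_0|\le r/16$ with probability at least $0.9$.

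For an array of $\cHc$, put $I_0=\emptyset$. Replace the seeds by uniform samples from the items other than $x^-$, generated from the sets $B_i'$ and independent randomness. The true law of the seeds has density at most $(1+r/k)^s\le\exp(r/160)$ with respect to this one.

\emph{Part (a).} We may assume $r\ge2$. Apply the construction to the $(r',2,2)$-array of Lemma~\ref{lem:basic}, with $r'=\lfloor r/2\rfloor\ge r/3$ and $B_i'=B_i$. Fix the learner's coins and the seeds, with $|I_0|\le r'/16$. The coordinates outside $I_0$ are independent fair bits, and $q$ questions allow at most $2^q$ outputs. The binary entropy of $1/16$ is below $0.34$, so each output succeeds with probability at most $2^{0.34r'-15r'/16}\le2^{-r'/2}$. Hence $2^{q-r'/2}+0.1\ge2/3$, which gives $q+1\ge r'/2\ge r/6$.

\emph{Part (b), tolerant oracle.} Put $\kappa_0=2^{20}/\tau$. If $\kappa<\kappa_0$, use part (a) and Lemma~\ref{lem:basic}(b). Otherwise split each block in advance into $64$ parts of nearly equal size, and let $B_i'$ be the part containing $f_i$.

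The oracle keeps a set of \emph{exposed} sentences, initially $\{f_i:i\in I_0\}$. Given a question $Y$, write $Y(x)$ for the share of sentence $x$ in $Y$, and let $u$ be the total share of the unexposed exceptional sentences. While $u>\tau$, the oracle exposes one of them, choosing $x$ with probability $Y(x)/u\le Y(x)/\tau$, and updates $u$. It then answers as the exact oracle would if all unexposed block sentences had the background label. This changes the precision by at most $\tau$, so the oracle is tolerant.

Let $m=\lceil r/2\rceil$. Fix the learner's coins and the randomness that generates the seeds, with $|I_0|\le r/16$, and condition on $(f_i)_{i\in I_0}$. Stop at the $m$-th exposure or when the learner finishes. The \emph{record} of the run consists of the sets $B_i'$, the numbers of the questions at which exposures occur, and the exposed sentences $x_1,\dots,x_j$, where $j\le m$. The record determines the stopped interaction. For any $f$, a given record has probability at most
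\[
\tau^{-m}\prod_{a=1}^{j}Y_a(x_a),
\]
where $Y_a$ is the question causing the $a$-th exposure. There are at most $64^r$ choices of the sets $B_i'$ and $\binom{q+m}{m}$ choices of the question numbers. Once these are fixed, $Y_a$ is determined by $x_1,\dots,x_{a-1}$, so the products sum to at most $1$.

If the learner succeeds, then either $m$ coordinates were exposed, or its guess is correct in $m$ coordinates outside $I_0$. For a fixed record, this confines $f$ to at most $2^r$ events, each prescribing $m$ coordinates outside $I_0$. Each has probability at most $\kappa^{-m}$ by Lemma~\ref{lem:basic}(a). Allowing a factor $\exp(r/160)\le2^m$ for the change of seed law, the success probability is at most
\[
0.1+2^m\,128^r\binom{q+m}{m}(\tau\kappa)^{-m}
\le0.1+\left(\frac{3\cdot2^{15}(q/m+1)}{\tau\kappa}\right)^m .
\]
If $q\le m\kappa/\kappa_0$, this is at most $0.1+3/16<2/3$. Hence $q=\Omega(r\kappa)$.

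\emph{Part (b), exact oracle.} On all the corpora above, a question with more than $r/(\theta\eps)$ items has answer NO. Any other question can be answered by asking for the label of each of its items. So a learner with $q$ exact questions yields one that succeeds on these corpora with $qr/(\theta\eps)$ labels. The previous bound gives $qr/(\theta\eps)+1=\Omega(r\kappa)$, and so $q+1=\Omega(\eps\kappa)$.
\end{proof}

\section{The \finch\ Algorithm}\label{sec:finch}

\finch\ maintains a labeling $G$ and halves a bound on its error in each stage. To recover missed positives, \localize\ uses seeds to confine most of them to a small region, and \refine\ uses questions to label that region. False positives are treated in the same way, with the labels reversed and without seeds.

Put $\lambda_j=2^{1-j}p$, let $J$ be the least integer with $\lambda_J\le\eps p/2$, and put $k_j=\lceil2\log_2(J-j)\rceil+4$ for $0\le j<J$. Algorithm~\ref{alg:finch} gives the outline. Its comparison step is specified in the proof of Theorem~\ref{thm:main}.

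\begin{algorithm}[ht]
\caption{\finch}\label{alg:finch}
\begin{algorithmic}[1]
\REQUIRE Class $\cH$, corpus $S$, parameters $p,\eps,s$, and $O(s)$ seeds
\ENSURE Set $G$ of predicted positives
\STATE $G\leftarrow\emptyset$
\FOR{$j=0,\dots,J-1$}
\FOR{$k_j$ attempts}
\STATE $Z\leftarrow$ run \localize, then \refine, for $\cH$ on $(\cX\setminus G,\ \lambda_j,\ \lfloor1/(\eps p)\rfloor,\ \eps s)$
\STATE $Z'\leftarrow$ the same for $\cHc$, with labels reversed, on $(G,\ \lambda_j,\ \lfloor1/\eps\rfloor,\ 0)$
\STATE $G'\leftarrow Z\cup(G\setminus Z')$
\STATE $G\leftarrow G'$ if labels sampled from $G\triangle G'$ show that $G'$ is better
\ENDFOR
\ENDFOR
\RETURN $G$
\end{algorithmic}
\end{algorithm}

\mpara{Notation.}
In this section $P$ need not belong to $\cH$. Fix $h\in\cH$, unknown to the algorithm, and a constant $0<\beta\le1/2$. Implied constants may depend on $\beta$. For a set $R$, define
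\[
\gain(R)=D(R\cap h\cap P)-D\big((R\cap h)\setminus P\big).
\]
This is the extra error, compared with $h$, of labeling all of $R$ negative. It is additive and at most $D(R\cap P)$. Sets of mass zero need no work, and we ignore them.

Let $\rho(K,\ell)$ be the largest dimension of an array of $\cH$ with width $K$ and ambiguity greater than $\ell$, or $0$ if there is none. For $K\le K_0$, the definitions give
\begin{equation}\label{eq:rho}
\rho\big(K,\kappa_{\cH}(K_0,t)\big)\le t,\qquad
\rho(K,\ell)\le t+N_{\cH}(K_0,t)/\ell .
\end{equation}

\subsection{Candidate Generation}

We turn positive examples into small candidate regions by hiding each example among random unlabeled sentences. Locating the hidden positive is then a list-learning problem. We need the following known consequence of the work of Hanneke, Meng, Moran and Shaeiri~\cite{hmms} and Pabbaraju~\cite{pabbaraju}, whose derivation is recalled in the Appendix. An $(\ell+1)$-pseudo-cube is a nonempty finite set of vectors in which every line has at least $\ell+1$ members.

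\begin{lemma}\label{lem:orient}
Let $F\subseteq[K]^m$ and $\ell\ge1$. Suppose that no projection of $F$ onto more than $\rho$ coordinates contains an $(\ell+1)$-pseudo-cube. Then one can choose a list of at most $\ell$ members from each line of $F$, so that every $f\in F$ is omitted from the lists of at most $\rho$ of its $m$ lines.
\end{lemma}

Fix a set $R$ and integers $K,\ell\ge1$. Put $\mu=D|R$, $\rho=\rho(K,\ell)$ and $m=8\rho$. A \emph{marked tuple} is a $K$-tuple of sentences with one distinguished position. Given a distribution $\nu$ on the corpus sentences in $R\cap h$, a \emph{clean tuple} is a random marked tuple whose mark is uniform, whose marked entry has law $\nu$, and whose other entries are independent with law $D|(R\setminus h)$.

\begin{lemma}\label{lem:candidate}
From any sequence $\mathbf B$ of $m$ marked tuples, one can construct a set $W(\mathbf B)\subseteq R$ with $\mu(W(\mathbf B))\le4\ell/K$, without knowing $h$ or $\nu$. Suppose that $(K-1)\mu(h)\le1/2$. If the tuples are independent and clean, then $\nu(W(\mathbf B))\ge1/2$ with probability at least $1/2$. If $\rho=0$, then $W(\emptyset)$ contains every corpus sentence in $R\cap h$.
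\end{lemma}

\begin{proof}
For a sequence of $m+1$ tuples, let $F\subseteq[K]^{m+1}$ consist of the vectors $f$ for which some member of $\cH$ contains, in each tuple $i$, the entry at position $f_i$ and no other entry.

An $(\ell+1)$-pseudo-cube in a projection of $F$ gives an array of width $K$ and ambiguity $\ell+1$, once we keep only the positions it uses. To see this, we check that these positions hold distinct sentences. Within one tuple this is immediate. If a sentence were used in tuples $i$ and $i'$, take a vector that selects it in tuple $i$, and hence also in tuple $i'$. The member of $\cH$ realizing a neighbor in direction $i$ would then both omit and contain this sentence. So Lemma~\ref{lem:orient} applies, and we fix its lists for every sequence of tuples.

Given $\mathbf B$ and $x\in R$, perform the following experiment. Put $x$ at a uniform position $j$ of a new tuple, and fill the other positions independently from $\mu$. Insert this tuple into $\mathbf B$ at a uniform index $i\in[m+1]$. The marks of $\mathbf B$ specify a line in direction $i$, possibly empty, and its list names at most $\ell$ positions of the new tuple. Let $\varphi(x)$ be the probability that $j$ is named, and set
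\[
W(\mathbf B)=\{x\in R:\varphi(x)\ge1/4\}.
\]
If $x\sim\mu$, then $j$ is independent of the new tuple and of $i$. Hence $\mathbb{E}_{x\sim\mu}\varphi(x)\le\ell/K$, and Markov's inequality gives the bound on $\mu(W(\mathbf B))$.

Now let $\mathbf B$ be clean and $x\sim\nu$. The $K-1$ filler entries all miss $h$ with probability at least $1/2$. Conditionally on this event, the $m+1$ marked tuples are independent, clean, and independent of $i$. Their vector of marks lies in $F$, as $h$ shows. It is omitted in at most $\rho$ directions, so $j$ goes unnamed with conditional probability at most $\rho/(m+1)$. For fixed $\mathbf B$ and $x\notin W(\mathbf B)$, that conditional probability exceeds $1/2$. Therefore
\[
\mathbb{E}\big[1-\nu(W(\mathbf B))\big]\le\frac{2\rho}{m+1}\le\frac14,
\]
and Markov's inequality gives the second claim. If $\rho=0$, the expectation is zero for every $\nu$, which gives the last claim.
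\end{proof}

\subsection{\probe}

We cannot tell which tuples are clean without labeling their entries. Instead we try all possibilities and validate them on further positives. There are only $2^{O(\rho+1)}$ possibilities at constant confidence, so this costs a constant factor in seeds.

\begin{lemma}\label{lem:probe}
Suppose that $D(R\cap P)>0$, $(K-1)D(R\cap P)\le D(R)/4$ and $0<\delta\le1/2$. There is a procedure \probe\ that takes
\[
M=O\big((\rho(K,\ell)+1)\log(1/\delta)\big)
\]
independent samples from $D|(R\cap P)$, and either declines or returns a set $W\subseteq R$ with $D(W)\le4\ell D(R)/K$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] if it returns $W$, then $D(W\cap P)\ge(\beta/8)D(R\cap P)$;
\item[(b)] if it declines, then $\gain(R)\le\beta D(R\cap P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M_1=O((\rho+1)\log(1/\delta))$ samples. Make each the marked entry of a tuple, with a uniform mark and independent fillers from $\mu$. Form the candidates $W(\mathbf B)$ for all subsequences $\mathbf B$ of length $m$. There are at most $2^{M_1}$ of them. By Hoeffding's inequality, $O(M_1+\log(1/\delta))$ further samples estimate all their measures under $D|(R\cap P)$ to within $\beta/8$, with probability at least $1-\delta/2$. Return a candidate whose estimate is at least $\beta/4$, and decline if there is none. This gives (a).

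For (b), suppose that $\gain(R)>\beta D(R\cap P)$. Then $D(R\cap h\cap P)>\beta D(R\cap P)$ and $D(R\cap h)\le2D(R\cap P)$. In particular $(K-1)\mu(h)\le1/2$. Independently for each tuple, with probability at least $\beta/2$ the marked entry is in $h$ and the fillers are not. Given which tuples have this property, they are independent clean tuples for $\nu=D|(R\cap h\cap P)$.

By a Chernoff bound, with probability at least $1-\delta/4$ they contain $\lceil\log_2(4/\delta)\rceil$ disjoint subsequences of length $m$. By Lemma~\ref{lem:candidate}, except with probability $\delta/4$, one of these gives a candidate with $\nu(W)\ge1/2$. Its measure under $D|(R\cap P)$ is at least $\beta/2$, so \probe\ does not decline.
\end{proof}

\subsection{\localize}

Call $(A,\lambda,K_0,t)$ \emph{admissible} if $K_0\ge2$ is an integer, $t\ge0$, $0<\lambda\le2p$, and
\[
D(A)\le16K_0\lambda,\qquad D(A\cap P)\le\lambda,\qquad D(A\cap h)\le2\lambda .
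\]
Write $\ell_0=\kappa_{\cH}(K_0,t)$ and $N=N_{\cH}(K_0,t)$. The definitions and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:N}
(t+1)\ell_0\le2(N+t+1),\qquad d\le N+2t+1 .
\end{equation}
For $R\subseteq A$ and $z>0$, let $K(R,z)=\min\{K_0,\lceil D(R)/(4z)\rceil\}$. Then
\begin{equation}\label{eq:K}
\big(K(R,z)-1\big)z\le\frac{D(R)}4,\qquad
\frac{D(R)}{K(R,z)}\le\max\Big\{4z,\frac{D(R)}{K_0}\Big\}.
\end{equation}

\begin{lemma}\label{lem:localize}
On an admissible input, \localize\ returns $A_0\subseteq A$ with $D(A_0)=O(\ell_0\lambda)$, such that $\gain(A\setminus A_0)\le\beta\lambda$ with probability at least $0.9$. It asks no questions. It uses $O(tp/\lambda)$ seeds, and none if $t<1$.
\end{lemma}

\begin{proof}
On a set $R\subseteq A$ we use $K=K(R,\lambda)$ and $\ell=\ell_0$. By \eqref{eq:rho} and \eqref{eq:K}, we have $\rho\le t$, and every candidate has mass at most $64\ell_0\lambda$.

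If $t<1$, then $\rho=0$. Return the set $W(\emptyset)$ of Lemma~\ref{lem:candidate} for $R=A$. Its hypothesis holds because $D(A\cap h)\le2\lambda$, so $\gain(A\setminus A_0)=0$.

If $t\ge1$, put $I=\lceil(8/\beta)\ln(1/\beta)\rceil$ and $\delta=1/(20I)$, so that $M=O(t)$. Start with $R=A$ and repeat the following at most $I$ times. Take $O(tp/\lambda)$ fresh seeds, and stop if fewer than $M$ lie in $R$. Otherwise give the first $M$ of those to \probe. Stop if it declines, and remove $W$ from $R$ if it does not. Finally return $A_0=A\setminus R$, which has mass at most $64I\ell_0\lambda$.

While $D(R\cap P)>\beta\lambda$, a seed lies in $R$ with probability at least $\beta\lambda/(2p)$. With a large enough constant, a shortage of seeds then has probability at most $\delta$. So with probability at least $1-2I\delta=0.9$, there is no such shortage and every call to \probe\ is correct. In that case the loop ends with a decline or with $D(R\cap P)\le\beta\lambda$, since $(1-\beta/8)^I\le\beta$. Either way $\gain(R)\le\beta\lambda$.
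\end{proof}

\subsection{\refine}

\refine\ halves the region repeatedly until it is small enough for passive learning. As positives become denser, they cost fewer labels to find, but \probe\ needs more of them. By \eqref{eq:rho}, the product of these two costs is controlled by $N$.

\begin{lemma}\label{lem:refine}
Let $A_0$ be the output of \localize\ on an admissible input, and let $T=\max\{2,\lceil\log_2(D(A_0)/\lambda)\rceil\}$. \refine\ asks for $O((N+t+1)\,T\log^3T)$ labels and uses no seeds. With probability at least $0.9$, it returns $Z\subseteq A_0$ with
\[
D\big(A_0\cap(Z\triangle P)\big)\le D\big(A_0\cap(h\triangle P)\big)+5\beta\lambda .
\]
\end{lemma}

\begin{proof}
Put $\zeta=\beta\lambda/T$, $I=\lceil(8/\beta)\ln(T/\beta)\rceil$ and $\delta=1/(100TI)$. For $i=0,1,\dots$, as long as $D(A_i)>256I\lambda$, perform the following round. Start with $R=A_i$ and repeat these two steps at most $I$ times.
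\begin{enumerate}
\item Let $a=D(R\cap P)$. Label $O(\log(1/\delta)D(A_i)/\zeta)$ samples from $D|R$ to get an estimate $a'$ with $|a'-a|\le\max\{a,\zeta\}/2$, except with probability $\delta$. Put $z=2\max\{a',\zeta\}$, so that
\[
\max\{a,\zeta\}\le z\le3\max\{a,\zeta\}.
\]
If $z\le3\zeta$, end the round. Otherwise $z/3\le a\le z$.
\item Put $K=K(R,z)$ and $\ell=\lfloor K/(8I)\rfloor$. Label samples from $D|R$ until $M$ positives appear, and give these to \probe. End the round if it declines, and remove $W$ from $R$ if it does not.
\end{enumerate}
Let $R_i$ be the final value of $R$. Label $R_i$ negative, and put $A_{i+1}=A_i\setminus R_i$.

\emph{Correctness.} Each removed set has mass at most $D(A_i)/(2I)$. Hence $D(A_{i+1})\le D(A_i)/2$, and there are at most $T$ rounds. All estimates and all calls to \probe\ are thus correct except with probability $2TI\delta=0.02$, and we assume that they are. Within a round, $D(R)\ge D(A_i)/2>128I\lambda$, $z\le3\lambda$ and $K_0\ge D(A_i)/(16\lambda)>16I$. So $K\ge8I$ and $\ell\ge\max\{1,K/(16I)\}$. The hypothesis of Lemma~\ref{lem:probe} holds by \eqref{eq:K}.

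After $I$ removals, $D(R\cap P)\le(1-\beta/8)^I\lambda\le\zeta$. So however the round ends,
\[
\gain(R_i)\le\beta D(R_i\cap P)+3\zeta .
\]
The sets $R_i$ are disjoint, so their gains sum to at most $\beta\lambda+3T\zeta=4\beta\lambda$.

The last region $A_*$ has mass at most $256I\lambda$. Label $O((d+1)I^2)$ samples from $D|A_*$, choose a member of $\cH$ with the fewest mistakes, and let $Z$ be its intersection with $A_*$. We use the standard bound that $O((d+1)/\gamma^2)$ samples give excess error at most $\gamma$ with probability $0.95$~\cite{ab}. With $\gamma=\beta/(256I)$, this adds at most $\beta\lambda$ to the error.

\emph{Cost.} Step 2 uses $MD(R)/a\le3MD(R)/z$ labels in expectation. By \eqref{eq:rho},
\[
M=O\big((t+1+IN/K)\log(1/\delta)\big).
\]
Since $D(A_i)\le2^{-i}D(A_0)$, we also have
\[
\frac{D(R)}z\le\frac{D(A_i)}\zeta=O(2^{-i}T\ell_0),\qquad
\frac{D(R)}{Kz}\le4+\frac{D(A_i)}{K_0\zeta}=O(1+2^{-i}T).
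\]
So up to the first incorrect estimate or call, round $i$ has expected cost
\[
O\Big(I\log(1/\delta)\big[(t+1)\ell_0T2^{-i}+IN(1+2^{-i}T)\big]\Big).
\]
Summing over $i<T$, adding the last sample and using \eqref{eq:N} gives $O((N+t+1)T\log^3T)$. We abort and return $\emptyset$ if the cost exceeds fifty times this bound, or if a step is undefined. By Markov's inequality, the total failure probability is at most $0.02+0.05+0.02<0.1$.
\end{proof}

When $t=0$, neither procedure uses seeds or the bound on $D(P)$. In that case both lemmas also apply to $\cHc$, with $P$ and $h$ replaced by their complements.

\subsection{Theoretical Analysis}

We now match the lower bounds of Lemma~\ref{lem:lower}. In this subsection $\tO(x)$ means $x\log^{O(1)}(x/\eps)$ up to a constant factor. It hides no further dependence on $p$ or on the size of the corpus.

\begin{theorem}[Tolerant oracle]\label{thm:main}
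There are constants $c,C>0$ such that, for all $\cH$, $p$, $\eps$ and $s\ge0$,
\[
1+s+Q(p,\eps,s)\ \ge\ c\,\Gamma(p,\eps,Cs),\qquad
Q(p,\eps,Cs)\ =\ \tO\big(\Gamma(p,\eps,s)\big).
\]
The upper bound needs only labels of single sentences. Moreover, fix $0<\alpha\le1$ and allow the constants to depend on $\alpha$. Then, for an arbitrary set $P$ with $p\le D(P)\le2p$, the same numbers of seeds and labels give $\err(G)\le(1+\alpha)\opt+\eps p$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}(b), for any $C\ge10^4$. For the upper bound, let $h$ attain $\opt$, put $\beta=\alpha/72$, and run Algorithm~\ref{alg:finch}. Every call is cut off at its stated budget, whether or not its input is admissible.

\emph{Comparisons.} Label $O(\log J)$ samples from $D|(G\triangle G')$ to estimate $\err(G)-\err(G')$ to within $\beta D(G\triangle G')$. Accept $G'$ if the estimate exceeds $\beta D(G\triangle G')$. There are $O(J\log J)$ comparisons, so all estimates are accurate with probability at least $0.9$. Then the error never increases, and after each comparison it is at most $\err(G')+2\beta D(G\triangle G')$.

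\emph{Progress.} We show that at the start of stage $j$, and at termination for $j=J$,
\[
\err(G)\le\max\{\lambda_j,(1+\alpha)\opt\}.
\]
This holds for $j=0$. Suppose that it holds for $j$, and write $\lambda=\lambda_j$. If $\err(G)\le(1+\alpha)\opt$, nothing remains to prove. Otherwise $\opt\le\lambda$, and $\err(G)\le\lambda$ throughout the stage.

Both inputs are then admissible. The conditions involving $P$ and $h$ follow from these two inequalities. The conditions on $D(A)$ follow from $\lambda>\eps p/2$, $D(\cX\setminus G)\le1$ and $D(G)\le4p$. By Lemmas~\ref{lem:localize} and~\ref{lem:refine}, each attempt gives
\[
\err(G')\le\opt+12\beta\lambda\le2\lambda
\]
with conditional probability at least $1/2$. Since $\sum_j2^{-k_j}<0.11$, except with probability $0.11$ every stage that needs such an attempt has one.

In such an attempt $D(G\triangle G')\le3\lambda$, so the error $y$ after the comparison is at most $\opt+18\beta\lambda$. If $y>\lambda/2$, then $y\le\opt+36\beta y$, and so $y\le\opt/(1-\alpha/2)\le(1+\alpha)\opt$. This completes the induction. The total failure probability is below $1/3$.

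\emph{Seeds.} Since $\lambda_j>2^{J-j-2}\eps p$, the number of seeds is
\[
\sum_{j<J}k_j\cdot O(\eps sp/\lambda_j)=O(s)\sum_{j<J}k_j2^{-(J-j)}=O(s).
\]

\emph{Questions.} Write $\Gamma=\Gamma(p,\eps,s)$. An array of width $1/\eps$ and dimension at most $\eps s$ has $r\kappa\le s$. Hence $N_{\cHc}(1/\eps,0)\le N_{\cHc}(1/\eps,\eps s)+s$. So $N+t+1\le\Gamma$ in both calls to \refine, and $T=O(\log(2\Gamma))$ by \eqref{eq:N}. With $L=\log(\Gamma/\eps)$, the $O(J\log J)$ attempts use $O(\Gamma L^2\log^4L)$ labels in total.
\end{proof}

An exact oracle can do more, because known positives can be added to a question to bring it just below the threshold. One question then tests a whole group of sentences.

\begin{theorem}[Exact oracle]\label{thm:exact}
There are constants $c,C>0$ such that, for all $\cH$, $p$, $\eps$ and $s\ge0$,
\[
1+s+\Qx(p,\eps,s)\ \ge\ c\,\Gx(p,\eps,Cs),\qquad
\Qx(p,\eps,Cs)\ =\ \tO\big(\Gx(p,\eps,s)\big).
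\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Either $d=O(s)$, or Lemma~\ref{lem:lower}(a) gives $\Qx+1\ge d/6$. For $\eps\le\eta\le1/100$, a learner with accuracy $\eps$ also has accuracy $\eta$. Lemma~\ref{lem:lower}(b) at accuracy $\eta$ gives
\[
\Qx(p,\eps,s)+1=\Omega\big(\eta\,\kappa_{\cH}(1/(\eta p),\eta Cs)\big).
\]
By monotonicity of $\kappa_{\cH}$, the terms with $\eta>1/100$ are at most $100$ times the term with $\eta=1/100$.

\emph{Localizing the positives.} Write $\Gx=\Gx(p,\eps,s)$, and take $h=P$ and $\beta=1/2$. Start with $U=\emptyset$. For $j=0,\dots,J-1$, put $\eta_j=\max\{\eps,2^{-j}(J-j)^{-2}\}$. Run \localize\ $k_j$ times on
\[
\big(\cX\setminus U,\ \lambda_j,\ \lfloor1/(\eta_jp)\rfloor,\ \eta_js\big),
\]
and then add all its outputs to $U$. Since $\eta_j\le2\lambda_j/p$, this input is admissible whenever $D(P\setminus U)\le\lambda_j$. One successful run reduces this mass to at most $\lambda_{j+1}$. So at the end $D(P\setminus U)\le\eps p/2$, except with probability $0.11$.

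The number of seeds is $O(s)\sum_jk_j\big(\eps2^j+(J-j)^{-2}\big)=O(s)$. In stage $j$ we have $\ell_0\le\Gx/\eta_j$, so each run adds mass $O(\Gx J^2p)$. Thus $D(U)\le\Lambda p$ for an integer $\Lambda=\tO(\Gx)$, and at least a fraction $1/(2\Lambda)$ of the items in $U$ are positive.

\emph{Group tests.} Consider a group of $g\ge1$ unlabeled items. Let $a$ be the largest integer with $a<\theta(a+g)$, so that $a+1\ge\theta(a+g)$. The group together with $a$ known positive items gets YES if and only if the group contains a positive. Let $a'$ be the largest integer with $g\ge\theta(g+a')$, so that $g-1<\theta(g+a')$. The group together with $a'$ known negative items gets YES if and only if the whole group is positive. Both $a$ and $a'$ are at most $g/\min\{\theta,1-\theta\}$.

\emph{Labeling a sample.} Order the items of $U$ at random, and independently order the whole corpus at random. In round $i=0,1,\dots$, we label the first $200\Lambda2^i$ items of the first order and the first $200\cdot2^i$ items of the second, or all of them if there are fewer. We stop after a round that exhausts $U$ or labels at least
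\[
m_0=O\big((d+1)(\Lambda/\eps)\log(\Lambda/\eps)\big)
\]
items of the first order. The set of items involved is fixed in advance and has size $O(m_0)$.

If round $i$ is not the last, its two prefixes contain in expectation at least $100\cdot2^i$ positives and $100\cdot2^i$ negatives, respectively. These counts are hypergeometric, with variance at most the mean. By Chebyshev's inequality and a union bound, both are at least $2^i$ in all such rounds, except with probability $0.05$. We abort otherwise.

Round $0$ is labeled item by item. In round $i+1$, split the new items into $O(\Lambda)$ groups, each a single item or small enough to test with $2^i$ known items of either label. For each group, predict the labels by majority vote among the traces of $\cH$ on the items involved that agree with all labels found so far. Two group tests check this prediction. If it is wrong, binary search finds a mispredicted item with $O(\log m_0)$ tests, and we predict again. Each such item halves the number of consistent traces~\cite{littlestone}. By Sauer's lemma this happens $O(d\log m_0)$ times in all. The number of questions is therefore
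\[
O(\Lambda\log m_0+d\log^2m_0)=\tO(\Gx).
\]

\emph{Output.} Return $U\cap h'$ for any $h'\in\cH$ consistent with the labels. The first prefix can be coupled to contain $m_0$ independent samples from $D|U$. By the standard bound for consistent learners~\cite{behw}, $h'$ has error at most $\eps/(2\Lambda)$ under $D|U$, except with probability $0.1$. The total error is then at most $\eps p$, and the total failure probability is below $1/3$.
\end{proof}

The two oracles differ in the number of questions they require. They agree on the number of seeds that removes the dependence on $p$.

\begin{definition}[Seed dimension]
The \emph{seed dimension} $\sigma$ of $\cH$ is the largest $r$ for which $\cH$ has arrays of dimension $r$ and arbitrarily large ambiguity, with no restriction on the width. It is $0$ if there is no such $r$.
\end{definition}

\begin{theorem}[Seed threshold]\label{thm:seed}
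There are constants $c,C>0$ such that, for all $\cH$, $\eps$ and $s$:
\begin{enumerate}
\item[(a)] if $s\ge C\sigma/\eps$, then $\sup_pQ(p,\eps,s)<\infty$;
\item[(b)] if $s<c\sigma/\eps$, then $\Qx(p,\eps,s)\to\infty$ as $p\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Arrays have dimension at most $d$, so those of dimension greater than $\sigma$ have ambiguity at most some finite $\kappa_*$. With $s_0=\lceil\sigma/\eps\rceil$, we get $\Gamma(p,\eps,s_0)\le1+s_0+d\kappa_*+d/\eps$ for every $p$. Theorem~\ref{thm:main} gives (a). For (b), take $c=10^{-4}$. Any fixed array of dimension $\sigma$ has width at most $1/(\eps p)$ once $p$ is small enough. Lemma~\ref{lem:lower}(b) then gives $\Qx+1=\Omega(\eps\kappa)$, and $\kappa$ can be taken arbitrarily large.
\end{proof}

\mpara{Discussion.}
The trade-off can have any nonincreasing shape, so no single parameter could replace the function $N_{\cH}$. For each $r=2,\dots,R$, take $r$ new blocks of an arbitrary size $\kappa_r\ge2$. Let a member of $\cH$ consist of $x^+$ and, for a single value of $r$, one sentence from each of its $r$ blocks. In an array of dimension $r'\ge2$, vectors on a common line share a sentence. So all lines through a given vector use sentences belonging to one value of $r$, which forces $r'\le r$ and $r'\kappa\le r\kappa_r$. Hence $N_{\cH}(K,t)=\max_{r>t}r\kappa_r$ for $1\le t<R$ and all large $K$.

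\section{Application to Rule Grammars}\label{sec:grammars}

\darwin\ organizes rules into a hierarchy by inclusion. Say that a grammar has \emph{breadth} $w$ if the rules matching any one sentence can be covered by $w$ chains of this hierarchy. Phrases in sentences of at most $w$ words have breadth $w$, with one chain for each starting position. Any grammar in which a sentence matches at most $w$ rules also has breadth $w$. This includes gapped patterns and parse-tree patterns of bounded derivation depth on sentences of bounded length, for a suitable $w$.

For $b\ge2$, let $\cH_b$ consist of the unions of at most $b$ rules, one of which is the seed rule. In this section $\tO$ and $\widetilde\Theta$ also hide logarithms of $w$.

\begin{lemma}\label{lem:grammar}
For a grammar of breadth $w$, the class $\cH_b$ has VC dimension $O(b\log(bw))$, and each of its arrays of dimension $r\ge4b$ satisfies $r\kappa\le16bw$. In particular $\sigma<4b$.
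\end{lemma}

\begin{proof}
On $d$ sentences, the rules with nonempty trace lie in $dw$ chains, each with at most $d$ nonempty traces. Thus $2^d\le(d^2w+1)^b$, which gives the first claim.

For each $f\in F$, fix at most $b$ rules whose union is $h_f$. Call $i$ \emph{heavy} for $f$ if one of these rules contains $f_i$ and contains at least $r/(2b)$ of $f_1,\dots,f_r$. At least $r/2$ indices are heavy. Count the ordered pairs $(f,g)$ of distinct vectors on a common line whose direction $i$ is heavy for $g$. There are at least $|F|\,r(\kappa-1)/2$ such pairs. So some $f$ occurs with at least $r\kappa/4$ vectors $g$.

Each such $g$ supplies a rule whose trace on the blocks consists of $g_i$ and at least $r/(2b)-1\ge r/(4b)$ of $f_1,\dots,f_r$. The sentences $g_i$ are distinct and lie outside $\{f_1,\dots,f_r\}$, so these rules are pairwise incomparable. Each $f_j$ therefore lies in at most $w$ of them. Hence $(r\kappa/4)\cdot r/(4b)\le rw$, as claimed.
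\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Seeds & Tolerant oracle & Exact oracle\\
\midrule
$s\le cb/\eps$ & $\widetilde\Theta\big(b/(\eps p)\big)$ & $\widetilde\Theta(b+1/p)$\\[2pt]
$s\ge Cb/\eps$ & $\tO(bw+b/\eps)$ & $\tO(b+w)$\\
\bottomrule
\end{tabular}
\caption{Questions needed for unions of $b$ phrases in sentences of at most $w$ words.}\label{tab:phrases}
\end{table}

\begin{corollary}\label{cor:phrases}
There are constants $c,C>0$ for which Table~\ref{tab:phrases} holds for nonempty phrases over an infinite vocabulary. Its second row holds for every grammar of breadth $w$.
\end{corollary}

\begin{proof}
Take the empty sentence as $x^-$. The lower bounds in the first row follow from Example~\ref{ex:phrases} and Lemma~\ref{lem:lower}. The upper bounds in that row follow from $\Gamma(p,\eps,0)\le1+2d/(\eps p)$ and $\Gx(p,\eps,0)\le1+d+1/p$. For the second row, put $s_0=\lceil4b/\eps\rceil$. Lemma~\ref{lem:grammar} gives
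\[
\Gamma(p,\eps,s_0)\le1+s_0+16bw+d/\eps,\qquad \Gx(p,\eps,s_0)\le1+d+4w .
\]
Now apply Theorems~\ref{thm:main} and~\ref{thm:exact}.
\end{proof}

Below the threshold, the cost with a tolerant oracle is that of labeling a random sample, up to logarithms. The success of \darwin\ from one seed rule must therefore depend on properties of its corpora, such as co-occurrence of phrases and informative word embeddings. The phrase grammar alone cannot guarantee it.

\section{Related Work}

To our knowledge, the trade-off between random positive examples and adaptive questions has not previously been characterized for general classes. The closest work falls into four areas.

\mpara{Active Learning.}
Dasgupta~\cite{dasgupta} showed that searching for a small positive region can make active learning no better than passive learning. Hanneke and Yang~\cite{hy} bounded the minimax label complexity using the VC dimension and the star number. Their realizable bounds can differ by a factor of order $d$, and they show that closing such gaps needs further parameters. Arrays of dimension one correspond to stars, and arrays of ambiguity two to shattered sets. Hanneke~\cite{hanneke25} determined the optimal first-order agnostic rate. These works have no seeds, and correspond to the endpoint $s=0$ of our problem.

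\mpara{Positive Examples.}
Sample bounds for learning from positive and unlabeled data, without questions, appear in~\cite{liu,mansouri}. Mansouri, Zilles and Ben-David~\cite{mzb} study an active version in which queries give one-sided feedback. Attenberg and Provost~\cite{attenberg} showed experimentally that searching for positives can outperform labeling under extreme imbalance. Class-conditional, search and seed queries~\cite{bh,search,bressan} return examples from regions chosen by the learner. Our seeds are drawn before any interaction.

\mpara{Questions about Sets.}
Kontonis, Ma and Tzamos~\cite{kmt} label a pool of $n$ points with $O(d\log n)$ questions that ask whether a whole region has a given label. Such a question detects one positive among any number of negatives, so imbalance costs nothing there. A precision question cannot do this. Our exact oracle is the test of density-based group testing~\cite{gerbner}, and padding a test with known items is a standard device of group testing. Theorem~\ref{thm:exact} combines it with the halving algorithm~\cite{littlestone} and with localization by seeds.

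\mpara{List Learning.}
Pseudo-cubes come from~\cite{ds,brukhim,cp}. Lemma~\ref{lem:orient} is due to~\cite{hmms,pabbaraju}, and its linear dependence on $\rho$ is what lets us match the number of seeds up to a constant. The exchangeability argument in Lemma~\ref{lem:candidate} follows Haussler, Littlestone and Warmuth~\cite{hlw}. Enumerating candidates and then validating them, as in Lemma~\ref{lem:probe}, is related to the reduction of Hopkins, Kane, Lovett and Mahajan~\cite{hklm}. The stopping rule of \refine\ resembles agnostic boosting~\cite{kmv}. What we add is the reduction from unlabeled corpora and positive seeds to list learning, the resulting trade-offs, and the matching lower bounds for precision questions.

\section{Conclusion}

We determined the worst-case cost of seeded rule discovery for every rule language of finite VC dimension, under both tolerant and exact verification. In both cases the cost is governed by the arrays that the seeds fail to resolve, and $\Theta(\sigma/\eps)$ seeds mark the point at which it stops depending on the imbalance. Our bounds assume random seeds and a prevalence known within a factor of two. The upper bound for the exact oracle also assumes $P\in\cH$, and its questions need not be rules of the grammar. Efficient algorithms for particular grammars, and a characterization for each individual corpus, remain open.

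\appendix
\section{Proof of Lemma~\ref{lem:orient}}

We use the spanning lemma of~\cite{hmms}, as stated in~\cite{pabbaraju}: under the hypothesis of Lemma~\ref{lem:orient}, the real functions on $F$ are spanned by the monomials $x_1^{a_1}\cdots x_m^{a_m}$ in which at most $\rho$ exponents are $\ell$ or larger. The counting step below is Pabbaraju's~\cite{pabbaraju}, and the flow argument is standard.

\begin{proof}
Choose a basis of $|F|$ such monomials. Those with $a_i<\ell$ restrict to polynomials of degree less than $\ell$ on every line $e$ in direction $i$. The functions with this property form a space of dimension $\sum_e\min\{|e|,\ell\}$, where the sum is over these lines. So at least $\sum_e(|e|-\ell)_+$ basis monomials have $a_i\ge\ell$. Sum over $i$, and note that every subset of $F$ inherits the hypothesis. With $e$ now ranging over all lines of $F$, we obtain
\[
\sum_e\big(|e\cap F'|-\ell\big)_+\le\rho|F'|\qquad\text{for every }F'\subseteq F .
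\]

Build a network with an arc of capacity $(|e|-\ell)_+$ from the source to each line $e$, an arc of capacity $1$ from each line to each of its members, and an arc of capacity $\rho$ from each member of $F$ to the sink. A cut whose source side meets $F$ in $F'$ has capacity at least
\[
\rho|F'|+\sum_e\min\big\{(|e|-\ell)_+,\,|e\setminus F'|\big\}\ \ge\ \sum_e(|e|-\ell)_+ .
\]
Hence an integral flow saturates all arcs leaving the source. Omit $f$ from the list of $e$ when the arc from $e$ to $f$ carries flow. Each list then has at most $\ell$ members, and each $f$ is omitted at most $\rho$ times.
\end{proof}

\end{document}
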